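# Federated Learning under Arbitrary Schedules: The Exact Value of Regular Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) trains a model on clients that are only occasionally available. Malinovsky et al. (2023) showed that if every client takes part once per meta epoch, a FedAvg-type method converges at rate $O(1/T^2)$ instead of $O(1/T)$. We determine what a participation scheme is worth to the best possible method. There are $M$ stateless clients. Each follows its own random schedule, with arbitrary dependence over time, and misses each scheduled visit with probability $q>0$. The server has unlimited computation but keeps $o(M)$ bits between rounds. For every smooth strongly convex population of clients, we prove that the local minimax squared distance to the minimizer of the finite sum is $(\mathcal E\sigma^2+o(1))/M$. Here $\sigma^2$ depends only on the population, and $\mathcal E$ depends only on the means and covariances of the attendance indicators. It follows that regularized participation is exactly optimal among schemes with $T$ scheduled visits per client, with $\mathcal E=q/((1-q)T)$. Random delays against a fixed calendar add $\Theta(1/T^3)$ to $\mathcal E$, while the same delays on a timer that restarts after each visit add $\Theta(1/T)$. The proof rests on a general theorem: players who see arbitrarily correlated, randomly erased views of independent items cannot beat additive estimators with sublinear communication.

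## 1. Introduction

*Federated learning* (FL) fits one model to data that remain on many devices (McMahan et al., 2017). We study the usual formulation

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big],\tag{1}$$

where $f_m$ is the loss on the data of client $m$. The minimizer of (1) is denoted by $x_\star$.

In cross-device FL, $M$ is very large and each client appears only a few times. Clients are *stateless*, and the server keeps no record for each of them. The pattern in which clients appear then limits the attainable accuracy.

Malinovsky, Horváth, Burlachenko and Richtárik (2023) proposed *regularized participation*, in which each client appears exactly once in each of $T$ meta epochs. Their method RR-CLI has rate $O(1/T^2)$, against $O(1/T)$ for standard methods with uniform sampling. This compares upper bounds for particular methods under two ideal patterns. Real patterns are less tidy: clients drop out, arrive late, wait out timers, or come in bursts. We therefore ask:

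> *Given a participation scheme, what is the smallest error that any method can reach?*

One natural strategy gives each visit a weight that depends on its time, chosen so that the total weight of each client is as close to one as possible. It uses only the first two moments of the scheme. A general server could try much more, since it can hash identifiers, maintain nonlinear sketches, and exploit higher-order structure in the schedules. We prove that, with sublinear memory, none of this improves even the leading constant.

## 2. Contributions

- **The exact risk of every scheme.** We find the local minimax error, including its constant, for schedules with arbitrary temporal dependence and any fixed positive dropout rate (Theorem 6.1). A method with $O(d^2\log M)$ bits attains it, and no method with $o(M)$ bits does better. We also give a non-asymptotic lower bound for each individual population (Theorem 6.2).
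- **Additive estimators are optimal under sublinear communication.** The lower bounds follow from a multiparty communication theorem for arbitrarily correlated views (Theorem 6.3).
- **Regularized participation is optimal, but its $1/T^2$ rate does not survive dropouts.** We characterize the optimal schemes. We show that every $S$-bit method has error $\Omega(q/(MT))$ for up to order $qM/S$ meta epochs (Corollary 7.1).
- **Rates for imperfect schedules.** We evaluate the risk for stationary schedules and for late clients (Corollaries 7.2 and 7.3).

## 3. Related Work

### 3.1 Client participation

Wang and Ji (2022), Cho et al. (2023), Crawshaw and Liu (2024) and Xiang et al. (2026) analyze federated methods under cyclic, periodic or non-stationary participation. SCAFFOLD (Karimireddy et al., 2020) and MIFA (Gu et al., 2021) reduce participation noise by storing a vector for each client. Our results describe what is possible without per-client storage.

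### 3.2 Random reshuffling

RR-CLI builds on the analysis of random reshuffling by Mishchenko et al. (2020); see Liu (2026) for recent upper bounds. The lower bounds of Safran and Shamir (2020) and Cha et al. (2023) concern the SGD update. Arjevani (2017) proved an $\Omega(M^2)$ sample bound for high-accuracy minimization with uniform sampling and hidden indices, which Arjevani et al. (2020) matched up to logarithms. We allow any update and reveal the indices.

### 3.3 Memory and communication lower bounds

The closest earlier work is on the random-query model of Raz and Zhan (2020), where a small-memory program sees random indexed input bits. For independent uniform indices, they proved quadratic time–space bounds for zero-error computation. Dinur (2023) extended these to bounded error, including for majority. These results do not treat schedules with general temporal dependence or identify the estimation error.

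Two-player cases of Theorem 6.3 are versions of the Gap-Hamming bound of Chakrabarti and Regev (2012) and of the correlation bound of Hadar et al. (2019). Turning a streaming method into a protocol by cutting time into windows is standard; see Shamir (2014).

### 3.4 Tools

Lemma C.1 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). We also use Stein's idea of exchangeable pairs and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Algorithm 1 is a weighted version of Le Cam's one-step estimator (van der Vaart, 1998). The computations in Section 7 are classical in the theory of *linear* estimation (Grenander, 1954; Adenstedt, 1974). What is new is that they give the risk of *all* small-memory methods.

## 4. Notation and Assumptions

We write $[n]=\{1,\dots,n\}$ and $p=1-q$.

**Assumption 4.1.** The losses $f_1,\dots,f_M$ are independent draws from a *population* $\mathcal P$. Every loss $\varphi$ in the population is $\mu$-strongly convex and $L$-smooth, has an $L_2$-Lipschitz Hessian, and satisfies $\|\nabla\varphi(0)\|\le L_0$.

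Regularized logistic regression with bounded features is an example. The target is always the minimizer $x_\star$ of the realized sum (1), so our lower bounds imply worst-case bounds for finite sums.

Let $x_{\mathcal P}$ minimize $\mathrm E\,\varphi$, and put

$$H=\mathrm E\,\nabla^2\varphi(x_{\mathcal P}),\qquad \xi(\varphi)=-H^{-1}\nabla\varphi(x_{\mathcal P}),\qquad \sigma^2=\mathrm E\|\xi(\varphi)\|^2 .$$

For small $\theta\in\mathbb R^d$, let $\mathcal P_\theta$ have density $1+\langle\theta,\xi\rangle$ with respect to $\mathcal P$.

**Definition 4.2 (Participation scheme).** Training lasts $n$ rounds. Client $m$ has a random *schedule* $Z_m\subseteq[n]$. Schedules are independent of each other and of the losses. Their laws are arbitrary and may differ between clients. Each scheduled visit is dropped independently with probability $q\in(0,1)$. We set $A_{m,r}=1$ if client $m$ attends round $r$, and $A_{m,r}=0$ otherwise.

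We fix a partition of $[n]$ into $K$ intervals, called *windows*, such that no client is ever scheduled twice in one window. Single rounds always form such a partition. Under regularized participation, so do the meta epochs.

**Definition 4.3 ($S$-bit method).** The server has a state of $S\ge1$ bits. In round $r$, the new state is any measurable function of $r$, the old state, a random seed, and the list $\{(m,f_m):A_{m,r}=1\}$. The output $\hat x$ is a function of the final state and the seed. The method may depend on $q$ and on the laws of the schedules.

The server sees the identity and the entire loss of every attending client. Local training, higher-order information and selection among the attending clients are therefore all covered.

**Definition 4.4 (Irregularity).** For each client let

$$\mathcal D_m=\min_{w\in\mathbb R^n}\mathrm E\Big(1-\sum_{r}w_rA_{m,r}\Big)^2,$$

and let $(w_{m,r})_r$ be a minimizer. The *irregularity* of the scheme is

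$$\mathcal E=\frac{\mathcal D}{1-\mathcal D},\qquad\text{where }\ \mathcal D=\frac1M\sum_m\mathcal D_m .$$

We also set $s_m=1-p\sum_{r\in Z_m}w_{m,r}$. Let $\Gamma$ and $\bar w$ be almost sure upper bounds, valid for all $m$, on $|s_m|$ and $\sum_{r\in Z_m}|w_{m,r}|$ respectively.

Suppose all schedules have the same law, and the attendance vector $(A_{m,r})_r$ has mean $\pi$ and covariance matrix $V$. Then $\mathcal D=\min_w[(1-\pi^\top w)^2+w^\top Vw]$. After deleting rounds that are never scheduled, this gives

$$\mathcal E=\frac1{\pi^\top V^{-1}\pi}=\min\{w^\top Vw:\ \pi^\top w=1\}.\tag{2}$$

A sequence of schemes indexed by $M$ is *bounded* if $K$, $1/q$, $\bar w$ and $\mathcal E$ stay bounded. The number of rounds may grow freely. For fixed $q$, any fixed schedule law that is not almost surely empty gives a bounded sequence. So does regularized participation with fixed $T$, any cohort size and any given order.

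## 5. Description of Algorithm

The method spends a vanishing share of the visits on a rough solution $\tilde x$. It then accumulates weighted gradients and Hessians at $\tilde x$ and takes one Newton step. Let $\mathcal X$ be the ball of radius $L_0/\mu$ about the origin, which contains $x_\star$ and $x_{\mathcal P}$. Visits within a round are processed in order of client index.

> **Algorithm 1: Weighted one-step method**
>
> 1. Set $b=\lceil M^{2/3}\rceil$, $k_0=\lceil(L/\mu)\ln M\rceil$, $\hat g=0$ and $\hat H=0$.
> 2. *Pilot.* Start from $\tilde x=0$ and repeat $k_0$ times: average $\nabla f_m(\tilde x)$ over the next $b$ visits to get $\bar g$, and set $\tilde x\leftarrow\mathrm{Proj}_{\mathcal X}(\tilde x-\bar g/L)$. If the window ends first, restart the pilot in the next window.
> 3. *Accumulation.* At each later visit, by client $m$ in round $r$, add $\frac{w_{m,r}}M\nabla f_m(\tilde x)$ to $\hat g$ and $\frac{w_{m,r}}M\nabla^2f_m(\tilde x)$ to $\hat H$.
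> 4. Output $\hat x=\mathrm{Proj}_{\mathcal X}(\tilde x-\hat H^{-1}\hat g)$, or $0$ if $\hat H$ is singular.

Stored numbers are rounded to multiples of $M^{-3}$, so the state has $O(d^2\log M)$ bits for a bounded sequence of schemes. The method does not know $\mathcal P$. If all schedules have the same law, the weights depend only on the round, and identities are not needed.

## 6. Convergence Guarantees and Lower Bounds

We begin with the main result. It says that the optimal error is a product of one factor for the scheme and one for the population.

**Theorem 6.1.** *Let $\mathcal P$ satisfy Assumption 4.1, and consider a bounded sequence of schemes. Let $S=o(M)$ be at least the $O(d^2\log M)$ bits used by Algorithm 1. Then, as $M\to\infty$,*

$$\inf_{S\text{-bit methods}}\ \sup_{\|\theta\|_\infty\le M^{-1/3}}\ \mathrm E_{\mathcal P_\theta}\|\hat x-x_\star\|^2=\frac{\mathcal E\sigma^2+o(1)}M .$$

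*Algorithm 1 attains this value.*

Two schemes whose attendance indicators have the same means and covariances are thus equally good, however different they are otherwise.

The supremum over $\theta$ only prevents the method from knowing $x_{\mathcal P}$ in advance. The next bound allows it to know the population exactly. This replaces $\mathcal E$ by $\mathcal D=\mathcal E/(1+\mathcal E)$.

**Theorem 6.2.** *Under Assumption 4.1, every $S$-bit method under every scheme satisfies*

$$\mathrm E\|\hat x-x_\star\|^2\ \ge\ \frac1M\left[\mathcal D\sigma^2-c\,\frac{K\Gamma^2}q\Big(\frac{KS}{qM}\Big)^{1/4}\right],$$

*where $c$ depends only on $d,\mu,L,L_0,L_2$.*

Both lower bounds come from the following communication problem. Let $z_1,\dots,z_M$ be independent. For $t\in[K]$, let $y_{t,i}=y_{t,i}(z_i)$ be an arbitrary measurable *view* of $z_i$, which may take the blank value $\bot$. All spaces are standard Borel. Let $B_{t,i}$ be independent Bernoulli($p$) coins, independent of $z$.

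For each $i$, player $t$ receives $Y_{t,i}=y_{t,i}$ if $B_{t,i}=1$, and $Y_{t,i}=\bot$ otherwise. The players speak in order, and each writes $S\ge1$ bits on a common blackboard. They may share a random seed.

**Theorem 6.3.** *Let $W=\sum_i\xi_i(z_i)$ with $|\xi_i|\le1$. Let $\psi_i=\psi_i(z_i)$ satisfy $\mathrm E\psi_i=0$ and $|\psi_i|\le\Gamma$, and put*

$$\mathcal V_i=2\,\mathrm E[\psi_i\xi_i]-\mathrm E\psi_i^2-\frac pq\sum_{t=1}^K\mathrm E\Big[\mathrm E[\psi_i\mid y_{t,i}]^2\,\mathbf 1\{y_{t,i}\ne\bot\}\Big].$$

*Then, for an absolute constant $c$, every estimate $\hat W$ computed from the blackboard and the seed satisfies*

$$\mathrm E(W-\hat W)^2\ \ge\ \sum_{i=1}^M\mathcal V_i-cM\Big(\frac{KS}{qM}\Big)^{1/4}\Big(\Gamma+\frac{K\Gamma^2}q\Big).$$

To interpret this, let $z_i$ take finitely many values. By least-squares duality, the maximum of $\mathcal V_i$ over centered $\psi_i$ is the least mean squared error of predicting $\xi_i$ by an additive function $\sum_th_t(Y_{t,i})$. Asymptotically, then, the players can do no better than announce one sum each.

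The proof builds a statistic $U$ that is orthogonal to every function of the blackboard and correlated with $W$. Its $i$-th term is weighted by the likelihood ratio of the event that item $i$ is always erased. The protocol may track some items closely, so these ratios must be truncated. The main difficulty is that the truncation couples all pairs of items. We truncate along exchangeable pairs, which makes the pair interactions cancel to first order. The remainder is bounded by a conditional mutual information.

**Remark 6.4.** The condition $S=o(M)$ cannot be relaxed to $S=O(M)$. With one extra bit per client, the server can give weight one to first visits and zero to the others. Under regularized participation, the proof in Appendix E then gives $q^T/(1-q^T)$ in place of $\mathcal E=q/(pT)$. This is smaller for every $T\ge2$.

## 7. Examples of Participation Schemes

We first return to the scheme of Malinovsky et al. (2023).

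**Corollary 7.1 (Regularized participation).**

1. *If $\frac1M\sum_m\mathrm E|Z_m|=T>0$, then $\mathcal E\ge q/(pT)$. Equality holds if and only if every client is scheduled exactly $T$ times almost surely.*
2. *Suppose each client is invited once in each of $T$ meta epochs, in any order, possibly chosen adaptively by the server. If $q\le1/2$, then under Assumption 4.1 every $S$-bit method satisfies*
$$\mathrm E\|\hat x-x_\star\|^2\ge\frac{q}{(q+pT)M}\left[\sigma^2-c\Big(\frac{TS}{qM}\Big)^{1/4}\right].$$

Regularized participation is therefore an optimal scheme. With dropouts, however, its benefit is a factor proportional to $q$ in front of $1/T$. No step-size rule, momentum or small-memory control variate restores the rate $1/T^2$ while $T\ll qM/S$.

In the next two statements the schedule law and the horizon are fixed before $M\to\infty$.

**Corollary 7.2 (Stationary schedules).** *Let $\mathbf 1\{r\in Z_m\}$ be the restriction to $[n]$ of a stationary process with mean $\alpha>0$ and absolutely summable autocovariances $(\gamma_k)_{k\in\mathbb Z}$. Put $F=\alpha^{-1}\sum_k\gamma_k$ and $T=\alpha n$. Then, as $T\to\infty$,*

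$$\mathcal E=\frac{F+q/p+o(1)}T.$$

Here $F$ is the long-run ratio of the variance to the mean of the number of scheduled visits. Standard values are as follows.

| Schedule | $F$ |
|---|---|
| Independent rounds | $1-\alpha$ |
| Two-state Markov chain with second eigenvalue $\lambda\in(-1,1)$ | $(1-\alpha)\frac{1+\lambda}{1-\lambda}$ |
| Timer with independent, bounded, aperiodic gaps | $\mathrm{Var}(\text{gap})/(\mathrm E\,\text{gap})^2$ |

**Corollary 7.3 (Late clients).** *Let $R\ge2$ and $n=RT$. Each client draws a private uniform phase $r_0\in[R]$ and independent uniform delays $\tau_k\in\{0,1\}$. Its schedule is $\{r_0+kR+\tau_k:k\in\mathbb Z\}\cap[n]$. Then, with constants depending only on $R$,*

$$\mathcal E=\Theta\Big(\frac q{pT}+\frac1{T^3}\Big).$$

For comparison, suppose a client waits $R+\tau_k$ rounds after its previous scheduled visit. The delays are the same, but now they accumulate, and Corollary 7.2 gives $F=(2R+1)^{-2}$. When dropouts are rare, a fixed calendar gives rate $T^{-3}$ and a restarting timer gives rate $T^{-1}$. Both rates are optimal among small-memory methods.

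## 8. Conclusion and Future Work

For stateless clients and a server with sublinear memory, the value of a participation scheme is the solution of a least-squares problem in its attendance indicators. This identifies regularized participation as optimal and quantifies the cost of departing from it.

The results concern populations much larger than the server state, so they say nothing when the model itself occupies more than $M$ bits. They also assume that the server cannot summon a client outside its schedule. Finally, the proof needs $q>0$, although Theorem 6.2 allows $q$ to decay polynomially in $M$. We leave the case $q=0$ open. Without erasures, the setting of Theorem 6.3 includes number-on-the-forehead inputs.

# Appendix

## A. Notation

Logarithms are natural, and $\|X\|_{L^k}=(\mathrm E\|X\|^k)^{1/k}$. Throughout,

$$\varepsilon=\Big(\frac{KS}{qM}\Big)^{1/4}.$$

In Appendix C, the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Elsewhere, constants may depend on $d,\mu,L,L_0,L_2$. In the proof of Theorem 6.1 they may also depend on the bounds for the sequence of schemes, and $\tilde O$ hides powers of $\log M$.

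## B. Variance bounds

We first record the properties of the optimal weights. Let $c_m=\sum_rw_{m,r}A_{m,r}$ and $T_m=\mathrm E|Z_m|$.

**Lemma B.1.** *For every client $m$:*

1. $\mathrm Ec_m=\mathrm Ec_m^2=1-\mathcal D_m$.
2. *If $\mathrm P(r\in Z_m)>0$, then $\mathrm E[s_m\mid r\in Z_m]=qw_{m,r}$.*
3. $\mathcal D_m=\mathrm Es_m=\mathrm Es_m^2+pq\,\mathrm E\sum_{r\in Z_m}w_{m,r}^2$.
4. *$\mathcal D_m\ge q/(q+pT_m)$, with equality if and only if $|Z_m|$ is almost surely constant.*

*In particular, $\Gamma\ge\mathcal D\ge q/K$.*

*Proof.* The normal equations are $\mathrm E[(1-c_m)A_{m,r}]=0$. They imply $\mathrm E[(1-c_m)c_m]=0$, which gives part 1. They also imply

$$0=\mathrm E[1-c_m\mid A_{m,r}=1]=\mathrm E[s_m\mid r\in Z_m]+pw_{m,r}-w_{m,r},$$

which is part 2. Given $Z_m$, the variable $1-c_m$ has mean $s_m$ and variance $pq\sum_{r\in Z_m}w_{m,r}^2$. Together with part 1, this gives part 3.

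Part 4 is trivial if $T_m=0$. Otherwise put $a=p\,\mathrm E\sum_{r\in Z_m}w_{m,r}$. By part 3, Jensen's inequality and Cauchy–Schwarz,

$$\mathcal D_m\ge(1-a)^2+\frac{q\,a^2}{pT_m}\ge\frac q{q+pT_m}.$$

Equality forces the weights of all possible rounds to have one nonzero value and $s_m$ to be constant, so $|Z_m|$ is constant. Conversely, if $|Z_m|$ is constant, the weights $1/(q+pT_m)$ give equality. The last claim follows from parts 3 and 4 and $T_m\le K$. ∎

Next we reduce the minimizer to a sum.

**Lemma B.2.** *Under $\mathcal P_\theta$,*

$$\Big\|x_\star-x_{\mathcal P}-\frac1M\sum_m\xi(f_m)\Big\|_{L^2}=O\big(M^{-1}+\|\theta\|^2\big).$$

*Proof.* Put $g=\nabla f(x_{\mathcal P})$ and $N=\nabla^2f(x_{\mathcal P})-H$. Both are averages of $M$ independent bounded terms with means $O(\|\theta\|)$. Their $L^4$ norms are therefore $O(M^{-1/2}+\|\theta\|)$. Strong convexity gives $\|x_\star-x_{\mathcal P}\|\le\|g\|/\mu$, and Taylor's formula gives

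$$0=g+H(x_\star-x_{\mathcal P})+O(\|N\|\|g\|+\|g\|^2).$$

Multiply by $H^{-1}$ and apply Cauchy–Schwarz. ∎

## C. Proof of Theorem 6.3

We condition on the seed. Since $\mathcal V_i\le2\Gamma$, we may assume $\varepsilon\le1/4$, which implies $M\ge256$. Let $\Pi=(\Pi_1,\dots,\Pi_K)$ be the messages, and let $\beta_i=(B_{t,i})_{t\in[K]}$ be the coins of item $i$.

### C.1 Revealing the coins of a few items

**Lemma C.1.** *There is a fixed set $Q\subseteq[M]$ with $|Q|\le\varepsilon M$ such that $\omega=(\Pi,\beta_Q)$ satisfies*

$$\sum_{i\notin Q}I(\beta_i;\omega\mid z)\le4\varepsilon^4qM,\qquad\sum_{i,j\notin Q,\ i\ne j}I(\beta_i;\beta_j\mid z,\omega)\le4\varepsilon^3qM .$$

*Proof.* Let $\iota_k$ be the average of $I(\beta_i;\Pi,\beta_Q\mid z)$ over sets $Q$ of size $k$ and items $i\notin Q$. The $\beta_i$ are independent given $z$. The chain rule, averaged over orderings of the items, therefore gives

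$$\sum_{k=0}^{M-1}\iota_k=I(\beta;\Pi\mid z)\le KS.$$

Also by the chain rule, $\iota_{k+1}-\iota_k$ is the average of $I(\beta_i;\beta_j\mid z,\Pi,\beta_Q)$ over $|Q|=k$ and distinct $i,j\notin Q$. In particular, $\iota_k$ is nondecreasing.

Let $k_1=\lceil\varepsilon M\rceil\le M/2$. Then $\iota_{k_1}\le2KS/M$, so some $k<k_1$ has $\iota_{k+1}-\iota_k\le2KS/(\varepsilon M^2)$. For a random $Q$ of this size, the first sum plus $\varepsilon$ times the second has mean at most $4KS=4\varepsilon^4qM$. Choose a set $Q$ for which it is at most its mean. ∎

From now on $i,j\notin Q$. We write $\omega=(\omega_1,\dots,\omega_K)$ with $\omega_t=(\Pi_t,(B_{t,k})_{k\in Q})$.

### C.2 Likelihood ratios

Let $g_t(z)$ be the probability that step $t$ produces $\omega_t$, given $z$ and $\omega_{<t}$. The rule of player $t$ defines this for every history. Put $G_t=g_1\cdots g_t$, $G_0=1$ and $G=G_K$. We suppress the dependence on $\omega$.

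Let $z^{-i}$ be $z$ with $z_i$ replaced by a dummy value $\bot$, all of whose views are blank. Define $z^{-ij}$ in the same way. Conditioning on $B_{t,i}=0$ has the same effect on step $t$ as this replacement. Hence

$$g_t(z)\ge q\,g_t(z^{-i}),\qquad\text{and $g_t$ depends on $z_i$ only through $y_{t,i}(z_i)$.}\tag{3}$$

Both facts remain true when another coordinate is the dummy. Define

$$\ell_{t,i}=\frac{g_t(z^{-i})}{g_t(z)},\qquad\Lambda_{t,i}=\frac{G_t(z^{-i})}{G_t(z)},\qquad\Lambda_i=\Lambda_{K,i}.$$

Given $z$, the joint probability of the coins and $\omega$ is a product over $t$, and its $t$-th factor involves only the coins of player $t$. So, given $(z,\omega)$, the coin vectors of different players are independent. Bayes' rule gives

$$\mathrm P(B_{t,i}=0\mid z,\omega)=q\ell_{t,i},\qquad\mathrm P(B_{t,i}=B_{t,j}=0\mid z,\omega)=q^2\frac{g_t(z^{-ij})}{g_t(z)}\quad(i\neq j).\tag{4}$$

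On the items with $\ell_{t,i}>0$, the matrix

$$\rho_{t,ij}=\frac{\mathrm{Cov}(B_{t,i},B_{t,j}\mid z,\omega)}{q^2\ell_{t,i}\ell_{t,j}}$$

is positive semidefinite. By (4),

$$\rho_{t,ii}=\frac1{q\ell_{t,i}}-1,\qquad1+\rho_{t,ij}=\frac{g_t(z)\,g_t(z^{-ij})}{g_t(z^{-i})\,g_t(z^{-j})}\quad(i\ne j).\tag{5}$$

Let $h(u)=u\log u-u+1$. From $\log\sqrt u\ge1-1/\sqrt u$ we get $h(u)\ge(\sqrt u-1)^2$. For $i\ne j$ define

$$e_{t,ij}=\Big|\sqrt{g_t(z^{-ij})/g_t(z)}-\sqrt{\ell_{t,i}\ell_{t,j}}\Big|$$

when $G_t(z)>0$, and $e_{t,ij}=0$ otherwise. This depends on $\omega$ only through $\omega_{\le t}$. Put $\mathcal I_{ij}=\sum_t\mathrm Ee_{t,ij}^2$.

By conditional independence, each information in Lemma C.1 is a sum over $t$ of expected divergences. Write each divergence as $\mathrm{KL}(P\|P')=\sum P'h(P/P')$ and keep only the outcome in which the coins are zero. Using (4), we obtain

$$\sum_i\sum_t\mathrm E\,h(\ell_{t,i})\le4\varepsilon^4M,\qquad\sum_{i\ne j}\mathcal I_{ij}\le\frac{4\varepsilon^3M}q.\tag{6}$$

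### C.3 Discarding tracked items

Let $\Delta_i=\max_t|\log\Lambda_{t,i}|$ if $G(z^{-i})>0$, and $\Delta_i=\infty$ otherwise. Define the cutoff

$$\phi_i(z)=\min\{1,\,(2-\Delta_i/\varepsilon)_+\}.$$

If $\phi_i>0$, then for all $t$,

$$e^{-2\varepsilon}\le\Lambda_{t,i}\le e^{2\varepsilon},\qquad e^{-4\varepsilon}\le\ell_{t,i}\le e^{4\varepsilon}.\tag{7}$$

Let $\mathrm E_i$ denote expectation when $z$ has its usual law and $\omega$ is drawn from $G(z^{-i})$. Under $\mathrm E_i$, the item $z_i$ is independent of $(z^{-i},\omega)$. By (3), $\mathrm E[\Lambda_iX]=\mathrm E_i[X]$ for bounded $X$.

**Lemma C.2.** *The numbers $\delta_i=\mathrm E_i[1-\phi_i]$ satisfy $\sum_i\delta_i\lesssim\varepsilon^2M$.*

*Proof.* Given $z$, the process $\Lambda_{t,i}$ is a martingale with mean one. Let $\tau$ be the first time that $|\log\Lambda_{t,i}|>\varepsilon$, or $K$ if there is none. The increment of $\Lambda_{t,i}\log\Lambda_{t,i}$ has conditional mean $\Lambda_{t-1,i}\,\mathrm E[h(\ell_{t,i})\mid z,\omega_{<t}]$. Hence

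$$\mathrm E\,h(\Lambda_{\tau,i})\le e^{\varepsilon}\sum_t\mathrm E\,h(\ell_{t,i}).$$

If $|\log u|>\varepsilon$, then $h(u)\ge u(1-e^{-\varepsilon/2})^2\ge u\varepsilon^2/8$. Therefore

$$\delta_i\le\mathrm E\big[\Lambda_{\tau,i}\mathbf 1\{|\log\Lambda_{\tau,i}|>\varepsilon\}\big]\le8\varepsilon^{-2}\,\mathrm E\,h(\Lambda_{\tau,i}).$$

Sum over $i$ and use (6). ∎

We now truncate $\psi_i$ in a way that preserves its cancellations. For $t\in[K]$, let $z_i'$ be a fresh draw from the conditional law of $z_i$ given $y_{t,i}(z_i)$. For $t=0$, let it be an independent copy of $z_i$. In both cases $(z_i,z_i')$ is exchangeable. Let $z'$ be $z$ with $z_i$ replaced by $z_i'$, and define

$$\chi_{t,i}(z,\omega)=\mathrm E_{z_i'}\big[(\psi_i(z_i)-\psi_i(z_i'))\,\phi_i(z)\,\phi_i(z')\big].$$

Then $|\chi_{t,i}|\le2\Gamma$. Under $\mathrm E_i$, the pairs $(z,\omega)$ and $(z',\omega)$ have the same law. It follows that

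$$\mathrm E_i|\chi_{0,i}-\psi_i|\le4\Gamma\delta_i,\qquad\mathrm E_i\big|\chi_{t,i}-\psi_i+\mathrm E[\psi_i\mid y_{t,i}]\big|\le4\Gamma\delta_i\quad(t\in[K]).\tag{8}$$

Below, any product containing a vanishing cutoff is read as zero.

### C.4 Interaction of two items

This is the central estimate.

**Lemma C.3.** *Fix $i\ne j$, and drop these indices from $\rho_{t,ij}$, $e_{t,ij}$ and $\mathcal I_{ij}$. Then*

$$\Big|\mathrm E\Big[\Lambda_i\Lambda_j\,\chi_{0,i}\chi_{0,j}\Big(1+\sum_t\rho_t\Big)\Big]\Big|\lesssim\frac{\Gamma^2K\mathcal I}{\varepsilon^2}.\tag{9}$$

*Moreover, for $t\in[K]$ and $t'\in\{0,t\}$,*

$$\big|\mathrm E[\Lambda_i\Lambda_j\,\chi_{t,i}\chi_{t',j}\,\rho_t]\big|\lesssim\frac{\Gamma^2}{\varepsilon}\big(K\,\mathrm Ee_t^2+\mathcal I\big).\tag{10}$$

*Proof.* **Step 1: symmetrization.** Let $(z_i^0,z_i^1)$ and $(z_j^0,z_j^1)$ be the independent exchangeable pairs that define the two $\chi$ factors. Set $z_i^\bot=z_j^\bot=\bot$. For $a,b\in\{0,1,\bot\}$, a superscript $ab$ means evaluation at $z_i=z_i^a$ and $z_j=z_j^b$, with the other items unchanged.

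The four choices $ab\in\{0,1\}^2$ are called *corners*. At each corner the vector of items has the law of $z$. Put

$$\Phi_i(b)=\phi_i^{0b}\phi_i^{1b},\qquad\Phi_j(a)=\phi_j^{a0}\phi_j^{a1}.$$

Call the corner $ab$ *active* if $\Phi_i(b)\Phi_j(a)>0$. Let $X=1+\sum_u\rho_u$ for (9), and $X=\rho_t$ for (10). Define

$$F^{ab}=\Phi_i(b)\,\Phi_j(a)\,\frac{G^{\bot b}G^{a\bot}}{G^{ab}}\,X^{ab}$$

at active corners, and $F^{ab}=0$ at the others. The expectation to be bounded equals

$$\mathrm E\Big[(\psi_i(z_i^0)-\psi_i(z_i^1))\,(\psi_j(z_j^0)-\psi_j(z_j^1))\sum_\omega F^{00}\Big].$$

By exchangeability, we may replace $F^{00}$ by $\frac14\square F$, where

$$\square F=F^{00}-F^{01}-F^{10}+F^{11}.$$

Its absolute value is therefore at most $\Gamma^2\,\mathrm E\sum_\omega|\square F|$.

**Step 2: an information budget.** For an active corner $\alpha$, define

$$J^\alpha=\sum_{ab\in\{0,1\}^2}\ \sum_{u=1}^K\frac{G_u^{ab}}{G_u^\alpha}\,(e_u^{ab})^2,$$

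and put $J^\alpha=0$ at inactive corners. The product $g_{u+1}^\alpha\cdots g_K^\alpha$ sums to one over $\omega_{>u}$. Hence

$$\mathrm E\sum_\omega G^\alpha J^\alpha\le\sum_{ab}\sum_u\mathrm E\sum_{\omega_{\le u}}G_u^{ab}(e_u^{ab})^2=4\mathcal I.\tag{11}$$

Let $c_0$ be a small absolute constant. Call $\omega$ *good* if some active corner has $KJ^\alpha\le c_0$.

**Step 3: structure at a good $\omega$.** Relabel so that this corner is $00$, and write $J=J^{00}$. We claim that

$$G_u^{ab}\asymp G_u^{00}\ \text{ for all $u$ and all }a,b\in\{0,1,\bot\},\qquad\eta:=\sum_{ab\in\{0,1\}^2}\sum_u|\rho_u^{ab}|\lesssim\sqrt{KJ}.\tag{12}$$

We use the following consequence of (5), valid wherever its terms are defined:

$$G_u^{ab}\,G_u^{\bot\bot}=G_u^{a\bot}\,G_u^{\bot b}\prod_{v\le u}(1+\rho_v^{ab}).\tag{13}$$

Since $00$ is active, (7) shows that $G_u^{\bot0}$, $G_u^{10}$, $G_u^{0\bot}$ and $G_u^{01}$ are all $\asymp G_u^{00}$, and that they are positive. It also shows that $e_u^{00}\asymp|\sqrt{1+\rho_u^{00}}-1|$.

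By Cauchy–Schwarz, $\sum_ue_u^{00}\le\sqrt{KJ}$. For small $c_0$ this gives $\sum_u|\rho_u^{00}|\lesssim\sqrt{KJ}$. Then (13) gives $G_u^{\bot\bot}\asymp G_u^{00}$ for all $u$, and hence $g_u^{\bot\bot}\asymp g_u^{00}$. By (3), all nine values $g_u^{ab}$ are positive. So every $\rho_u^{ab}$ is defined and exceeds $-1$.

Put $\lambda_u^{ab}=|1-(1+\rho_u^{ab})^{-1/2}|$. Then $g_u^{ab}(e_u^{ab})^2=g_u^{\bot\bot}(\lambda_u^{ab})^2$, and so

$$\sum_u\frac{G_{u-1}^{ab}}{G_{u-1}^{00}}\,(\lambda_u^{ab})^2\lesssim J.\tag{14}$$

For the corners $10$ and $01$, the ratios in (14) are $\asymp1$. Thus $\sum_u\lambda_u^{ab}\lesssim\sqrt{KJ}$, and the same bound follows for $\sum_u|\rho_u^{ab}|$. Now (13) gives $G_u^{1\bot}\asymp G_u^{\bot1}\asymp G_u^{00}$.

For the corner $11$, equation (13) then gives

$$\frac{G_{u-1}^{11}}{G_{u-1}^{00}}\asymp\prod_{v<u}(1+\rho_v^{11})\ge\exp\Big(-2\sum_{v<u}\lambda_v^{11}\Big).$$

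Let $u_*$ be the first $u$ with $\sum_{v\le u}\lambda_v^{11}>1/2$, or $K$ if there is none. For $u\le u_*$ the ratio above is $\gtrsim1$. So (14) yields $\sum_{u\le u_*}\lambda_u^{11}\lesssim\sqrt{KJ}$, which is less than $1/2$ for small $c_0$. Hence $u_*=K$ and $\sum_u|\rho_u^{11}|\lesssim\sqrt{KJ}$. A last use of (13) proves (12).

**Step 4: cancellation at a good $\omega$.** By (13), at all four corners,

$$F^{ab}=G^{\bot\bot}\,\Phi_i(b)\,\Phi_j(a)\,\frac{X^{ab}}{\prod_u(1+\rho_u^{ab})},\qquad\log\Lambda_{u,i}^{ab}=\log\frac{G_u^{\bot\bot}}{G_u^{a\bot}}-\sum_{v\le u}\log(1+\rho_v^{ab}).$$

The second identity shows that changing $b$ changes $\Delta_i^{ab}$ by $O(\eta)$. The same holds with the two items exchanged. Therefore

$$|\Phi_i(0)-\Phi_i(1)|+|\Phi_j(0)-\Phi_j(1)|\lesssim\eta/\varepsilon.$$

For (9), we have $(1+\sum_u\rho_u^{ab})/\prod_u(1+\rho_u^{ab})=1+O(\eta^2)$. Hence

$$|\square F|\le G^{\bot\bot}\Big(|\Phi_i(0)-\Phi_i(1)|\,|\Phi_j(0)-\Phi_j(1)|+O(\eta^2)\Big)\lesssim\frac{K\,G^{00}J}{\varepsilon^2}.$$

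For (10), the values $z_i^0$ and $z_i^1$ almost surely have the same $t$-th view. By (3) and (5), $\rho_t^{0b}=\rho_t^{1b}$. Grouping the terms with equal $b$ gives

$$|\square F|\lesssim G^{00}\,\frac\eta\varepsilon\sum_{b\in\{0,1\}}|\rho_t^{0b}|.$$

By (12), $|\rho_t^{0b}|\asymp e_t^{0b}$. Also, $e_t^{0b}\sqrt{KJ}\le K(e_t^{0b})^2+J$. Therefore

$$|\square F|\lesssim\frac1\varepsilon\Big(G^{00}J+K\sum_{b\in\{0,1\}}G^{0b}(e_t^{0b})^2\Big).$$

**Step 5: the remaining $\omega$.** Here every active corner $\alpha$ has $KJ^\alpha>c_0$, and we bound each $F^\alpha$ separately. By (7), $|F^\alpha|\lesssim G^\alpha|X^\alpha|$ and $|\rho_u^\alpha|\lesssim e_u^\alpha+(e_u^\alpha)^2$. For (9) this gives

$$|X^\alpha|\lesssim1+\sqrt{KJ^\alpha}+J^\alpha\lesssim KJ^\alpha.$$

For (10) it gives

$$|X^\alpha|\lesssim K(e_t^\alpha)^2+1/K\lesssim K(e_t^\alpha)^2+J^\alpha.$$

Sum the bounds of Steps 4 and 5 over $\omega$ and take expectations. By (11) and the identity $\mathrm E\sum_\omega G^\alpha(e_t^\alpha)^2=\mathrm Ee_t^2$, we obtain (9) and (10). ∎

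### C.5 Completing the proof

Define

$$u_i=\Lambda_i\chi_{0,i},\qquad v_{t,i}=\Lambda_i(\chi_{0,i}-\chi_{t,i})\,\mathbf 1\{y_{t,i}\ne\bot\},\qquad U=\sum_{i\notin Q}u_i.$$

*Correlation with the error.* By antisymmetry, $\chi_{0,i}$ integrates to zero over $z_i$ for fixed $(z^{-i},\omega)$. Hence $u_i$ is orthogonal to every bounded function of $(z^{-i},\omega)$. This includes $\hat W$ and every $\xi_k$ with $k\ne i$. By (8) and Lemma C.2,

$$\mathrm E[U(W-\hat W)]=\sum_{i\notin Q}\mathrm E_i[\chi_{0,i}\xi_i]\ge\sum_{i\notin Q}\mathrm E[\psi_i\xi_i]-O(\Gamma\varepsilon^2M).\tag{15}$$

*Second moment.* Each matrix $(\rho_{t,ij})_{i,j}$ is positive semidefinite, so

$$\mathrm EU^2\le\sum_{i,j\notin Q}\mathrm E\Big[u_iu_j+\sum_tv_{t,i}v_{t,j}\rho_{t,ij}\Big].\tag{16}$$

Consider first a diagonal term. Whenever $\phi_i>0$, (5) and (7) give $\Lambda_i\le1+O(\varepsilon)$ and $\rho_{t,ii}\le(p+O(\varepsilon))/q$. We use one factor $\Lambda_i$ to pass to $\mathrm E_i$ and then apply (8). The term is at most

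$$\mathrm E\psi_i^2+\frac pq\sum_t\mathrm E\Big[\mathrm E[\psi_i\mid y_{t,i}]^2\,\mathbf 1\{y_{t,i}\ne\bot\}\Big]+O\Big(\frac{K\Gamma^2}q(\varepsilon+\delta_i)\Big).$$

Now let $i\ne j$. By (3) and (5), $\rho_{t,ij}=0$ if either view is blank, so the indicators in $v_{t,i}v_{t,j}$ can be dropped. The term then equals

$$\mathrm E\Big[\Lambda_i\Lambda_j\chi_{0,i}\chi_{0,j}\Big(1+\sum_t\rho_{t,ij}\Big)\Big]+\sum_t\mathrm E\big[\Lambda_i\Lambda_j\rho_{t,ij}\,(\chi_{t,i}\chi_{t,j}-\chi_{t,i}\chi_{0,j}-\chi_{0,i}\chi_{t,j})\big].$$

By Lemma C.3, applied also with $i$ and $j$ exchanged, this is $O(\Gamma^2K\mathcal I_{ij}/\varepsilon^2)$. By (6), the off-diagonal terms sum to $O(\varepsilon MK\Gamma^2/q)$.

Combining these estimates with (15), (16) and Lemma C.2,

$$\mathrm E(W-\hat W)^2\ge2\,\mathrm E[U(W-\hat W)]-\mathrm EU^2\ge\sum_{i\notin Q}\mathcal V_i-O\Big(\varepsilon M\Big(\Gamma+\frac{K\Gamma^2}q\Big)\Big).$$

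Finally, $\sum_{i\in Q}\mathcal V_i\le2\Gamma\varepsilon M$. This proves Theorem 6.3. ∎

## D. Proofs of the lower bounds

We first translate Theorem 6.3 to participation schemes.

**Lemma D.1.** *For any population, let $\zeta$ be a real function of the loss with $|\zeta-\mathrm E\zeta|\le a$. Every real output $\hat W$ of an $S$-bit method satisfies*

$$\mathrm E\Big(\sum_m\zeta(f_m)-\hat W\Big)^2\ge M\Big[\mathcal D\,\mathrm{Var}(\zeta)-O\big(a^2\varepsilon K\Gamma^2/q\big)\Big].$$

*Proof.* After shifting and scaling, assume $\mathrm E\zeta=0$ and $a=1$. Let $z_m=(f_m,Z_m)$. Let $y_{t,m}=(f_m,r)$ if client $m$ is scheduled in round $r$ of window $t$, and $y_{t,m}=\bot$ if it is not scheduled in that window. There is at most one such round, so the coin $B_{t,m}$ models its dropout. Player $t$ can run the method through window $t$ and write the resulting state on the blackboard.

Take $\xi_m=\zeta(f_m)$ and $\psi_m=\zeta(f_m)s_m$. By Lemma B.1, $\mathrm E[\psi_m\mid y_{t,m}]=qw_{m,r}\zeta(f_m)$ when $y_{t,m}=(f_m,r)$. The same lemma gives

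$$\mathcal V_m=\mathrm{Var}(\zeta)\Big(2\,\mathrm Es_m-\mathrm Es_m^2-pq\,\mathrm E\sum_{r\in Z_m}w_{m,r}^2\Big)=\mathrm{Var}(\zeta)\,\mathcal D_m.$$

Apply Theorem 6.3. Since $\Gamma\ge q/K$, we have $\Gamma\le K\Gamma^2/q$. ∎

In the next two proofs, $\xi^k$ is the $k$-th coordinate of $\xi$, and

$$W^k=\sum_m\xi^k(f_m),\qquad\hat W^k=M(\hat x-x_{\mathcal P})_k.$$

**Proof of Theorem 6.2.** Since $\mathcal D\le K\Gamma^2/q$, we may assume $\varepsilon\le1$. Summing Lemma D.1 over the coordinates gives

$$M^{-2}\,\mathrm E\|W-\hat W\|^2\ge a:=M^{-1}\big(\mathcal D\sigma^2-c'\varepsilon K\Gamma^2/q\big)_+$$

for a constant $c'$. By Lemma B.2 with $\theta=0$, we have $\|\hat x-x_\star\|_{L^2}\ge\sqrt a-O(1/M)$. Hence

$$M\,\mathrm E\|\hat x-x_\star\|^2\ge Ma-O\big(\sqrt{\mathcal D/M}\big).$$

Since $q/K\le\mathcal D\le\Gamma$, the last term is absorbed:

$$\sqrt{\mathcal D/M}\le\mathcal D\sqrt{K/(qM)}\le\varepsilon^2\Gamma\le\varepsilon K\Gamma^2/q.\qquad∎$$

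**Proof of the lower bound in Theorem 6.1.** Projecting onto $\mathcal X$, we may assume that $\hat x$ is bounded. Let $\delta=M^{-1/3}$. Draw $\theta$ from the product density $\nu$ whose marginals are $\delta^{-1}\cos^2(\pi u/(2\delta))$ on $[-\delta,\delta]$. Then draw the losses from $\mathcal P_\theta$. Define the score

$$\Xi^k=\partial_k\log\nu(\theta)+\sum_m\frac{\xi^k(f_m)}{1+\langle\theta,\xi(f_m)\rangle}.$$

This is the logarithmic derivative in $\theta_k$ of the joint density of $\theta$ and the losses. That density vanishes at $\theta_k=\pm\delta$. So $\Xi^k$ has mean zero given the losses, the attendance and the seed. Consequently,

$$\mathrm E(W^k-\hat W^k)^2=\mathrm E(W^k+\mathcal E\,\Xi^k-\hat W^k)^2-\mathcal E^2\,\mathrm E(\Xi^k)^2.\tag{17}$$

Let $\sigma_k^2=\mathrm E_{\mathcal P}(\xi^k)^2$. Given $\theta$, the $M$ summands in $\Xi^k$ are independent and centered. Thus

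$$\mathrm E(\Xi^k)^2=O(\delta^{-2})+M(\sigma_k^2+O(\delta))=M(\sigma_k^2+o(1)).$$

Given $\theta$, the variable $W^k+\mathcal E\,\Xi^k$ is a constant plus $\sum_m\zeta_\theta(f_m)$. Here $\zeta_\theta$ is uniformly bounded and has variance $(1+\mathcal E)^2\sigma_k^2+O(\delta)$ under $\mathcal P_\theta$. Apply Lemma D.1 for each $\theta$, noting that $\varepsilon\to0$ and $\Gamma$ may be taken to be $1+\bar w$. Then (17) gives

$$\mathrm E(W^k-\hat W^k)^2\ge M\sigma_k^2\big[(1+\mathcal E)^2\mathcal D-\mathcal E^2\big]-o(M)=M\mathcal E\sigma_k^2-o(M).$$

Sum over $k$. The remainder in Lemma B.2 is $O(M^{-2/3})=o(M^{-1/2})$. So the risk averaged over $\theta$ is at least $(\mathcal E\sigma^2-o(1))/M$, uniformly over methods. ∎

## E. Proof of the upper bound in Theorem 6.1

We analyze Algorithm 1 under an arbitrary population $\mathcal P$. All estimates are uniform over populations satisfying Assumption 4.1 with the same constants. This suffices, because the value of $\sigma^2$ for $\mathcal P_\theta$ differs from that for $\mathcal P$ by $O(\|\theta\|)$.

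There are at most $KM$ visits. Rounding therefore perturbs each pilot step, $\hat g$ and $\hat H$ by $O(M^{-2})$, which is absorbed in the errors below.

*The pilot.* Condition on the attendance. A completed pilot uses distinct clients, so their losses are independent draws from $\mathcal P$. A gradient step on $\mathrm E\,\varphi$ contracts distances by the factor $1-\mu/L$. Each mini-batch adds an error of $L^4$ norm $O(b^{-1/2})$. Hence

$$\|\tilde x-x_{\mathcal P}\|_{L^4}=O(M^{-1/3}).$$

If the pilot never finishes, then $\hat g=0$ and $\hat H=0$. In that case we set $\tilde x=x_{\mathcal P}$ in the analysis.

*The weights.* Let $\tilde c_m$ be the total weight that client $m$ receives in step 3. It depends only on the attendance, and $|\tilde c_m|\le\bar w$. It differs from $c_m$ for at most $Kk_0b=\tilde O(M^{2/3})$ clients. The $c_m$ are independent and bounded, and their means average to $1-\mathcal D$. Together with the pilot bound and the Lipschitz continuity of the Hessians, this gives

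$$\|\hat H-(1-\mathcal D)H\|_{L^4}=\tilde O(M^{-1/3}).$$

Let $\mathcal G$ be the event that $\|\hat H-(1-\mathcal D)H\|\le(1-\mathcal D)\mu/2$. Since $\mathcal E$ is bounded, $1-\mathcal D$ is bounded away from zero, and Markov's inequality gives $\mathrm P(\mathcal G^c)=\tilde O(M^{-4/3})$. Both $\hat x$ and $x_\star$ lie in $\mathcal X$, so $\mathcal G^c$ contributes $o(1/M)$ to the risk.

*The Newton step.* Let $g_0=\frac1M\sum_m\tilde c_m\nabla f_m(x_{\mathcal P})$, so that $\|g_0\|_{L^4}=O(M^{-1/2})$. Taylor's formula at $\tilde x$ gives

$$g_0=\hat g+\hat H(x_{\mathcal P}-\tilde x)+O(\|\tilde x-x_{\mathcal P}\|^2).$$

On $\mathcal G$ it follows that

$$\tilde x-\hat H^{-1}\hat g-x_{\mathcal P}=\frac1{M(1-\mathcal D)}\sum_m\tilde c_m\,\xi(f_m)+\mathrm{rem},\qquad\|\mathrm{rem}\cdot\mathbf 1_{\mathcal G}\|_{L^2}=\tilde O(M^{-2/3}).$$

Subtract the expansion in Lemma B.2. Projection does not increase the distance to $x_\star$, and the weights are independent of the centered variables $\xi(f_m)$. Therefore

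$$\mathrm E\|\hat x-x_\star\|^2\le\frac{\sigma^2}{M^2}\sum_m\mathrm E\Big(1-\frac{\tilde c_m}{1-\mathcal D}\Big)^2+o(1/M).$$

Replacing $\tilde c_m$ by $c_m$ changes the sum by $o(M)$. By part 1 of Lemma B.1, the resulting sum is

$$M\Big(1-2+\frac1{1-\mathcal D}\Big)=M\mathcal E.\qquad∎$$

## F. Proofs for the examples

**Corollary 7.1.** Part 4 of Lemma B.1 and strict convexity of $u\mapsto q/(q+pu)$ give $\mathcal D\ge q/(q+pT)$, with the stated equality case. This is equivalent to $\mathcal E\ge q/(pT)$.

For the second claim, merge each meta epoch into one round in which every client is scheduled. A server that sees all attending clients of the meta epoch at once can simulate any order of invitations. The merged scheme has $K=T$ and $\Gamma=\mathcal D=q/(q+pT)$. For $q\le1/2$ we get $K\Gamma^2/q\le2\mathcal D$, and Theorem 6.2 applies. ∎

**Corollary 7.2.** Here $\pi=p\alpha\mathbf 1$ and

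$$V=p^2(\gamma_{r-r'})_{r,r'}+pq\alpha I\succeq pq\alpha I.$$

Put $a=p^2\alpha F+pq\alpha$. Absolute summability gives $\|V\mathbf 1-a\mathbf 1\|=o(\sqrt n)$. Since $\|V^{-1}\|$ is bounded, $\mathbf 1^\top V^{-1}\mathbf 1=(1+o(1))\,n/a$. Substituting into (2) gives the claim. ∎

**Corollary 7.3.** Each round is scheduled with probability $1/R$. Put $u_r=pw_r$ for $r\in[n]$, and $u_r=0$ otherwise. The constraint in (2) becomes $\sum_ru_r=R$. Decomposing the variance over dropouts, delays and phase gives

$$w^\top Vw=\frac q{pR}\sum_ru_r^2+\frac1{4R}\sum_{r\in\mathbb Z}(u_{r+1}-u_r)^2+\mathrm{Var}_{r_0}\Big(\sum_{r\equiv r_0\ (\mathrm{mod}\ R)}\frac{u_r+u_{r+1}}2\Big).$$

For the lower bound, Cauchy–Schwarz gives $\sum_ru_r^2\ge R/T$. Also, $u_0=0$ and some $u_r\ge1/T$. Hence $\sum_r(u_{r+1}-u_r)^2\ge1/(RT^3)$.

For the upper bound, set

$$u_r=\frac{6k(T+1-k)}{T(T+1)(T+2)}\qquad\text{for }(k-1)R<r\le kR,\quad k\in[T].$$

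Every residue class modulo $R$ then sums to one, so the constraint holds and the third term vanishes. The weights are $O(1/T)$, and they have at most $T+1$ nonzero increments, each $O(1/T^2)$. The first two terms are therefore $O(q/(pT))$ and $O(T^{-3})$. ∎
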